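# Exact and high-accuracy algorithms for the close-enough TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case cost of solving the Close-Enough Traveling Salesman Problem (CETSP), which asks for a shortest tour from a depot that meets $n$ given disks in the plane. The disks may have any radii and may overlap freely. The best known worst-case bound for exact methods is factorial in $n$. We give an exact algorithm with running time $2^{O(n)}$, and an algorithm that finds a tour within a factor $1+\epsilon$ of the optimum in time $2^{O(\sqrt{n\log n\,\log(n/\epsilon)})}$, both up to factors polynomial in the input length. Given an upper bound $h$ on the number of corners of an optimal tour, the second time improves to $2^{O(\sqrt{h\log n\,\log(n/\epsilon)})}$, which is $n^{O(\sqrt h)}$ for polynomially small $\epsilon$. We then show that this dependence on the accuracy is essentially optimal under the Satisfiability Hypothesis, which states that 3-SAT with $m$ clauses cannot be solved in time $2^{O(m^{1-\delta})}$ for any $\delta>0$. For $\epsilon=2^{-n^\xi}$ with $0<\xi\le1$, our running time is $2^{n^{(1+\xi)/2+o(1)}}$, and the hypothesis excludes any smaller power of $n$, even if all radii are 0 or 1. In particular, under this hypothesis the $2^{O(\sqrt n)}$ bound for the planar Euclidean TSP does not extend to the exact CETSP.

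**Keywords:** Traveling Salesman Problem, Second-Order Cone Programming, Planar Separators, Fine-Grained Complexity

## 1 Introduction

The Traveling Salesman Problem (TSP) is a standard test of how far an exact algorithm can improve on enumeration. Held and Karp [1] replaced the enumeration of $n!$ tours by a dynamic program over $2^n$ subsets. For points in the plane, Hwang et al. [2] used separators to obtain time $n^{O(\sqrt n)}$, and de Berg et al. [3] reduced this to $2^{O(\sqrt n)}$ operations on real numbers.

In the Close-Enough Traveling Salesman Problem (CETSP), each location only has to be approached within a given distance, so the tour must meet a disk around it. The problem goes back to Arkin and Hassin [4] and models tasks such as remote meter reading and data collection by drones. The algorithms above do not apply to it. The length associated with a visit sequence is the value of a second-order cone program (SOCP), and the point at which a disk is visited can depend on the whole sequence. Moreover, one curve can cut all the disks, so they need not have a small separator.

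Exact methods therefore search over sequences. Coutinho et al. [5] designed a branch-and-bound algorithm that solves an SOCP for each partial sequence, and Zhang et al. [6] improved it. Araya et al. [7], whose paper is the starting point of this one, compared mixed-integer conic formulations, their polyhedral approximations, and decompositions that generate cuts from one sequence at a time. They point out that exact algorithms are scarce and that branch-and-bound may have to examine all partial sequences. Their best procedures also become slower as the disks grow and overlap. To our knowledge, no bound better than $2^{O(n\log n)}$ has been proved for any exact method.

An alternative is to accept a relative error $\epsilon$. Behdani and Smith [8] obtained convergent bounds by discretizing the disks. Combining a discretization with the algorithm of [1] takes time $2^n(n/\epsilon)^{O(1)}$, which is exponential both in $n$ and in the number of correct digits. Jabal Ameli et al. [9] recently solved the TSP with explicit edge weights in time $2^{o(n)}$, with an exponent that is still $n^{1-o(1)}$. In polynomial time, Dumitrescu and Tóth [10] achieved a constant factor for arbitrary disks. Chan and Jiang [11] gave an approximation scheme for weakly disjoint fat regions, whose time bound is exponential in a power of $1/\epsilon$.

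We prove three results, the first two with no restriction on radii or overlaps.

- The CETSP can be solved exactly in time $2^{O(n)}$. Given a bound $h$ on the number of corners of an optimal tour, it suffices to solve the SOCPs of $(2n/h)^{O(h)}$ sequences (Theorem 1).
- Relative error $\epsilon$ can be reached in time $2^{O(\sqrt{h\log n\,\log(n/\epsilon)})}$, where $h=n$ is always allowed (Theorem 2). Overlap thus improves the bound whenever it reduces the number of corners.
- Assuming the Satisfiability Hypothesis of Stearns and Hunt [12], the powers of $h$ and $\log(1/\epsilon)$ in these exponents are optimal (Theorem 3 and Corollary 1). This hypothesis is not affected by the recent refutation of the Exponential Time Hypothesis [13].

Several ingredients have precedents. Guessing a separator of the unknown solution is the method of [2], and Marx and Pilipczuk [14] applied it to covering problems through Voronoi diagrams. Francke and Tóth [15] proved a single-exponential count, related to Theorem 1, for plane graphs with few bends. Canny and Reif [16] encoded many bits in the position of a shortest path, and Marx et al. [17] sent many bits along one connection to rule out a square-root speedup for a planar problem. Arkin et al. [18] used Hamiltonian cycles of the hexagonal lattice in hardness proofs. The new elements here are a separator that divides the tour and the disks together, and an arrangement of disks in which a stretch of the tour tests a linear equation.

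Section 2 fixes notation and standard tools. Section 3 constructs the separator, and Section 4 derives the two algorithms. Section 5 gives the lower bound, and Section 6 lists open questions. Proofs appear in Appendices A and B.

## 2 Problem description

Let $N=\{1,\dots,n\}$ with $n\ge2$. The neighborhood of $i\in N$ is the closed disk $D_i$ with center $c_i\in\mathbb Q^2$ and rational radius $r_i\ge0$. As in [7], $r_1=0$ and $c_1$ is the depot. A *tour* is a closed polygonal curve that meets every $D_i$, and $\mathrm{OPT}$ is the minimum length of a tour. The notation $O^*$ hides factors polynomial in the input length. Logarithms are binary, and our running times count bit operations.

A *visit sequence* is an ordering $\sigma$ of $N$. With $\sigma(n+1)=\sigma(1)$, its value is

$$\min\Big\{\sum_{t=1}^n\|p_{\sigma(t)}-p_{\sigma(t+1)}\| : p_i\in D_i,\ \forall i\in N\Big\}. \tag{1}$$

The sequence is *optimal* if this value is $\mathrm{OPT}$. The ellipsoid method [19] finds a feasible solution of (1) with additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$. The same holds for a path with fixed endpoints.

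A *corner* is a point where a tour changes direction. An optimal tour is straight between consecutive visit points, so it has at most $n$ corners. We call $h\in N$ a *corner bound* if some optimal tour has at most $h$ corners. In particular, $n$ is always a corner bound.

We use two kinds of objects associated with a set $X\subseteq N$.

- A *triangle set* consists of the $i\in X$ whose centers lie in a given closed triangle.
- The *segment list* of a directed segment $ab$ consists of the $i\in X$ whose disks meet $ab$, sorted by $c_i^\top(b-a)$, with ties broken by index.

A segment visits the disks of its list in the listed order, at the points closest to their centers.

Both objects are determined by the signs of $O(|X|^2+1)$ polynomials of bounded degree in at most six variables. For fixed degree and dimension, there are polynomially many realizable sign patterns, and they can be listed in polynomial time [20, Ch. 13]. Hence $X$ has $(|X|+2)^{O(1)}$ triangle sets and segment lists, and we can enumerate them in polynomial time.

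## 3 Separating an optimal tour

Fix an optimal tour $\Gamma$ with at most $h$ corners. It is used only in the analysis. If $\Gamma$ lies on a line, the segment list of the segment that it covers is an optimal sequence. Both algorithms try every segment list that contains all of $N$, so we may exclude this case.

Choose one point of $\Gamma$ in each disk. Then $\Gamma$ is a shortest circuit through these points. A shortest circuit through a finite noncollinear set in the plane is a simple polygon [21], so $\Gamma$ is simple.

For each center, choose a nearest point of $\Gamma$ and call it the *foot* of the center. Equal centers receive equal feet. The foot of $c_i$ belongs to $D_i$. We call the segment from a center to its foot a *spoke*. Although the disks overlap arbitrarily, the spokes do not cross.

**Proposition 1.** *A spoke meets $\Gamma$ only at its foot, and spokes with different feet are disjoint.*

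Given an integer $\ell\ge1$, cut $\Gamma$ at corners into at most $\lceil h/\ell\rceil$ half-open arcs with at most $\ell$ edges each. We call these arcs *blocks* and number them along $\Gamma$. A *run* of a family of blocks is a maximal subfamily with consecutive numbers.

The next result splits a family of blocks together with the centers that it serves. The number of triangles needed does not depend on the number of centers.

**Proposition 2.** *Let $\mathcal B$ be a family of $m\ge1$ blocks with $w$ runs and with nonnegative weights summing to 1. There is a partition $\mathcal B=\mathcal A_1\cup\mathcal S\cup\mathcal A_2$ such that:*

*(a) $|\mathcal S|\le3\sqrt m$, and each of $\mathcal A_1,\mathcal A_2$ has weight at most $2/3$;*

*(b) every run of $\mathcal B\setminus\mathcal S$ lies in $\mathcal A_1$ or in $\mathcal A_2$;*

*(c) some union $R$ of $O(\ell\sqrt m+w)$ triangles contains every center with foot in $\mathcal A_1$ and no center with foot in $\mathcal A_2$.*

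Repeated application yields a *decomposition tree*. Its nodes are pairs $(\mathcal B,X)$ such that the feet of all members of $X\subseteq N$ lie in $\mathcal B$. The root consists of all blocks and $X=N$. If $\mathcal B$ is empty, then so is $X$, and the node is a leaf. Otherwise we apply Proposition 2 and remove from $X$ every $i$ whose disk meets an edge of a block of $\mathcal S$. The remaining members have their feet in $\mathcal A_1\cup\mathcal A_2$. Those with center in $R$ form $X_1$, and the others form $X_2$. The children are $(\mathcal A_1,X_1)$ and $(\mathcal A_2,X_2)$.

## 4 Decomposition schemes

### 4.1 Exact decomposition

Take $\ell=1$ and equal weights at every node. Each disk is removed at exactly one node, by an edge that meets it. Sorting the disks removed by each edge, and concatenating the results along $\Gamma$, gives an optimal sequence. We show that the whole tree can be described with $O(h\log(2n/h))$ bits, so the algorithm can enumerate all descriptions.

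**Theorem 1.** *Given a corner bound $h$, one can compute in time $O^*((2n/h)^{O(h)})$ a list of $(2n/h)^{O(h)}$ visit sequences that contains an optimal one. For every instance, an optimal sequence and the real algebraic number $\mathrm{OPT}$ can be computed in time $O^*(2^{O(n)})$.*

### 4.2 Decomposition with discretization

The first algorithm considers every combination of choices on the two sides of a separator, because (1) couples them. The sides become independent once the endpoints of their runs are fixed. Guessing an endpoint costs $O(L)$ bits, where $L=\log(n/\epsilon)$, whereas guessing the segment list of an edge costs $O(\log n)$ bits. We therefore discretize only one corner in every $\ell=\lceil L/\log n\rceil$ and leave the others to the SOCP. Put $k=\lceil h/\ell\rceil$.

Let $\Delta_0=\max_i(\|c_i-c_1\|-r_i)$, so that $2\Delta_0\le\mathrm{OPT}\le2n\Delta_0$. We may assume $\Delta_0>0$. Choose a rational $\Delta\in[\Delta_0,2\Delta_0]$ and set $\delta=\epsilon\Delta/(3n)$. Cover the points within distance $n\Delta$ of the depot, which include $\Gamma$, by a grid of spacing $\delta$ with $2^{O(L)}$ points.

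For every two grid points and every concatenation of at most $\ell$ segment lists of $N$, we compute a *basic path*. It joins the two points and visits the listed disks in order. Its *cost* is a rational upper bound on its length that exceeds the minimum length of such a path by at most $\delta$.

Let $\theta=(2/3)^{1/4}$, and let $C$ be a sufficiently large constant. Let $\mathcal F$ be the family of sets obtained from $N$ by at most $C\log(2k)$ steps, numbered from 0, of the following form. Step $j$ first removes the members of at most $C\ell\sqrt k\,\theta^j$ segment lists. It then intersects with, or removes, a union of at most that many triangle sets.

A *state* is a pair $(X,E)$, where $X\in\mathcal F$ and $E$ is a list of at most $C\sqrt k$ ordered pairs of grid points. A *solution* of the state joins each pair of $E$ by a concatenation of basic paths, in such a way that the lists of these basic paths together contain $X$. Its cost is the sum of their costs.

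Initially, only the empty state has a solution. The algorithm performs $\lceil C\log(2k)\rceil$ rounds. Each round combines two solutions stored in earlier rounds with at most $3\sqrt k$ basic paths. It tries all such choices and all ways of concatenating the paths at common endpoints, and it keeps the cheapest solution found for every state. The output is the cheapest solution with $X=N$ and a single pair of the form $(a,a)$.

**Theorem 2.** *Given a corner bound $h$ and $\epsilon\in(0,1)$, a tour of length at most $(1+\epsilon)\mathrm{OPT}$ can be computed in time*
$$O^*\Big(2^{O\left(\sqrt{h\log n\,\log(n/\epsilon)}\right)}\Big).$$

With $h=n$, this is $2^{o(n)}$ whenever $\log(1/\epsilon)=o(n/\log n)$.

## 5 On the dependence on the accuracy

The cost of solving (1) is polynomial in $\log(1/\epsilon)$, so one might hope to remove $\epsilon$ from the exponent of Theorem 2. We show that this would contradict the *Satisfiability Hypothesis* (SH) [12, 13]: for no $\delta>0$ can 3-SAT with $m$ clauses be solved in time $2^{O(m^{1-\delta})}$. The notation of this section is independent of Sections 3 and 4.

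**Theorem 3.** *Given a 3-SAT formula with $m\ge2$ clauses and an integer $1\le\ell\le m$, one can construct in polynomial time a CETSP instance and rationals $\tau,\epsilon>0$ such that:*

*(a) there are $O(m^2/\ell)$ disks, each of radius 0 or 1;*

*(b) the coordinates have $O(\ell\log m)$ bits, and $\log(1/\epsilon)=O(\ell\log m)$;*

*(c) $\mathrm{OPT}\le\tau$ if the formula is satisfiable, and $\mathrm{OPT}>(1+2\epsilon)\tau$ otherwise.*

**Corollary 1.** *Fix rationals $\xi>0$ and $0<\zeta\le1$, and let $\kappa=(\zeta+\min\{\xi,\zeta\})/2$. On instances with corner bound $\lceil n^\zeta\rceil$, relative error $2^{-n^\xi}$ can be reached in time $O^*(2^{O(n^\kappa\log n)})$. Under SH, it cannot be reached in time $O^*(2^{O(n^{\kappa-\delta})})$ for any $\delta>0$, even if all radii are 0 or 1. In particular, under SH, no algorithm finds an optimal sequence in time $O^*(2^{O(n^{1-\delta})})$.*

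The construction has three stages. We first write the formula as a layered system of linear equations. We then represent assignments by Hamiltonian cycles of a lattice graph. Finally, we replace the vertices by small disks, so that every violated equation lengthens the tour.

### 5.1 A layered system of equations

Let $k$ be the smallest even integer with $k\ell\ge m$, and repeat clauses until there are $k\ell$ of them. Each clause receives five bits: the truth values of its three literals and two slack bits. We require these bits to sum to 3. Consecutive occurrences of a variable are linked by $z=z'$ or $z+z'=1$, according to their signs. This system has a binary solution exactly when the formula is satisfiable. Divide its $M=5k\ell$ bits into $k$ *groups*, each containing the bits of $\ell$ clauses.

Create *layers* $0,\dots,k$. Each layer has new bits in positions $0,\dots,M-1$, divided into $k$ consecutive *slots*. Each slot holds a copy of one group, and layer 0 holds the groups in their original order.

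At step $s\in\{1,\dots,k\}$, pair slots $j$ and $j+1$ for all $1\le j<k$ with $j\equiv s\pmod 2$. Layer $s$ arises from layer $s-1$ by exchanging the groups within each pair. A *cell* of step $s$ is a pair of slots or an unpaired slot. Its bits are those of its slots in layers $s-1$ and $s$, so it has at most $20\ell$ bits.

**Proposition 3.** *One can assign to each cell one linear equation in its bits, with integer coefficients of absolute value $2^{O(\ell)}$, so that these equations have a common binary solution exactly when the formula is satisfiable.*

### 5.2 A graph in the hexagonal lattice

We index the hexagonal lattice by $\mathbb Z^2$. Its edges join $(x,y)$ to $(x+1,y)$, and also to $(x,y+1)$ when $x+y$ is even. Vertex $(x,y)$ is placed at $(\sqrt3x/2,\ 3y/2+(-1)^{x+y}/4)$. Edges have length 1, the three edge directions at a vertex sum to zero, and nonadjacent vertices are at distance at least $\sqrt3$.

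For $s=0,\dots,k+1$, *strand* $s$ is the path induced by $\{5s,5s+1\}\times\{0,\dots,20M\}$. Strands $0$ and $k+1$ also include their two vertices in row $-1$. Each end of a strand has a vertical lattice edge leading out of it. We use these edges and horizontal paths to join

- the tops of strands $s$ and $s+1$ through row $20M+1$, for even $s$;
- the bottoms of strands $s$ and $s+1$ through row $-1$, for odd $s<k$;
- the bottoms of strands $0$ and $k+1$ through row $-2$.

The result is the *base cycle*, for which we fix an orientation.

A *switch* at $(x,y)$, where $x=5s+1$ and $x+y$ is even, lies between strands $s$ and $s+1$. In coordinates relative to $(x,y)$, it consists of

- the two hexagons on $\{1,2,3\}\times\{-1,0\}$ and $\{1,2,3\}\times\{1,2\}$;
- the edge $(2,0)(2,1)$;
- the connectors $(0,j)(1,j)$ and $(3,j)(4,j)$, for $j=0,1$.

The base edges $(0,0)(0,1)$ and $(4,0)(4,1)$ are its *bypass edges*. The left strand *takes* the switch by replacing its bypass edge with the path
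$$(0,0),(1,0),(1,-1),(2,-1),(3,-1),(3,0),(2,0),(2,1),(3,1),(3,2),(2,2),(1,2),(1,1),(0,1),$$
which has 12 more edges. The right strand takes it symmetrically.

Bit $i$ of layer $s$ is represented by two switches with $x=5s+1$. They have $y=20i+3$ and $20i+7$ if $s$ is even, and $y=20i+12$ and $20i+16$ if $s$ is odd. Thus they are consecutive along both adjacent strands. Let $G$ be the union of the base cycle and all switches. It has $\nu=O(kM)=O(m^2/\ell)$ vertices.

**Proposition 4.** *The Hamiltonian cycles of $G$ are exactly those obtained from the base cycle by letting each switch be taken by one of its two strands.*

We orient these cycles like the base cycle. A bit is *proper* if its two switches are taken by different strands. Its *value* is then 1 if the left strand takes the lower switch, and 0 otherwise.

If a cell of step $s$ covers positions $i,\dots,i'-1$, we call $(5s,20i)$ and $(5s,20i')$ *pins*. No two pins are adjacent in the lattice. The part of a Hamiltonian cycle that follows strand $s$ between these pins is the *stretch* of the cell. It passes exactly the switches of the bits of the cell, and it has at most $900\ell$ edges. Set $q=1000\nu$.

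**Proposition 5.** *There are rational edge labels $\gamma_f$ with $|\gamma_f|\le q^{O(\ell)}$ that have the following properties. They are nonzero only on base edges of stretches, and they vanish on edges entering a pin. If the stretch of a cell in a Hamiltonian cycle of $G$ is $f_1,\dots,f_T$, then*
$$\Phi=\sum_{t=1}^T(-q)^t\gamma_{f_t}$$
*equals 0 when all bits of the cell are proper and satisfy its equation. Otherwise, $|\Phi|\ge1$.*

### 5.3 The neighborhoods

Let $\lambda=1/q$ and $r=4\lambda/(1-\lambda)^2$, so that $4/q\le r\le5/q$. Scale the labels to $g_f=\eta\gamma_f$, where $\eta>0$ is chosen in Appendix B. We write $e^\perp$ for the counterclockwise rotation of a vector $e$ by a right angle.

Each pin receives a disk of radius 0, and one pin serves as the depot. Every other vertex $v$ of $G$ receives three disks $D_{v,e}$ of radius $r$, one for each unit lattice direction $e$ at $v$. The center of $D_{v,e}$ is
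$$v+(r+\alpha)e+\beta e^\perp,$$
where $\alpha$ and $\beta$ depend on the two lattice edges at $v$ in the directions other than $e$.

If one of these edges is not in $G$, we set $\alpha=r$ and $\beta=0$. Otherwise, let $g^-$ be the label of the base edge entering $v$ if that edge is one of the two, and 0 if not. Define $g^+$ likewise for the base edge leaving $v$, and set
$$\beta=\frac{g^-+\lambda g^+}{(1-\lambda)^2},\qquad \alpha=\frac{(g^-)^2}{8\lambda}-\frac{\beta^2}{2r}. \tag{2}$$

A tour that follows a Hamiltonian cycle passes through two of the disks at $v$ and is reflected by the disk in the unused direction. It can move the reflection point sideways, and this couples consecutive vertices.

To quantify the coupling, let $v_1,\dots,v_\nu$ be a Hamiltonian cycle of $G$, with cyclic indices, and let $g_t$ be the label of the edge entering $v_t$. We call $b\in\mathbb R^\nu$ a *displacement* if $b_t=0$ at every pin, and we define
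$$\mathcal E(b)=\frac1{8\lambda}\sum_{t=1}^\nu(b_t+\lambda b_{t-1}-g_t)^2. \tag{3}$$
Below, $O_q$ hides a factor $q^{O(1)}$ with an absolute exponent.

**Proposition 6.** *There is an absolute constant $C_0$ such that the following hold whenever $\max_f|g_f|\le\rho\le q^{-C_0}$.*

*(a) For every Hamiltonian cycle of $G$ and every displacement with $\max_t|b_t|\le2\rho$, there is a tour of length $\nu+\mathcal E(b)+O_q(\rho^3)$.*

*(b) Every tour of length at most $\nu+\rho^2$ has length at least $\nu+\mathcal E(b)-O_q(\rho^3)$, for some Hamiltonian cycle of $G$ and some displacement $b$.*

On a stretch with $T$ edges, (3) has $T$ squares and only $T-1$ free variables. The squares can all vanish exactly when $\Phi=0$, which leads to Theorem 3.

## 6 Conclusions

The planar CETSP can be solved exactly in single-exponential time, and to polynomially small error in time $n^{O(\sqrt n)}$, for any radii and overlaps. Under SH, Corollary 1 determines the best power of $n$ in the exponent between these two regimes. Exact and approximate solution therefore have different worst-case costs, even though each fixed sequence gives a convex problem.

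The results are theoretical, and the constants in the exponents are large. A corner bound $h<n$ must be supplied and is not certified by the algorithms. Our lower bound does not exclude an exact algorithm with running time $2^{o(n)}$, and it uses overlapping disks. We leave open whether it holds for pairwise disjoint disks, and whether Theorem 1 extends to balls in three dimensions.

## References

[1] Held, M., Karp, R.M.: A dynamic programming approach to sequencing problems. Journal of the SIAM **10**(1), 196–210 (1962)

[2] Hwang, R.Z., Chang, R.C., Lee, R.C.T.: The searching over separators strategy to solve some NP-hard problems in subexponential time. Algorithmica **9**, 398–423 (1993)

[3] de Berg, M., Bodlaender, H.L., Kisfaludi-Bak, S., Kolay, S.: An ETH-tight exact algorithm for Euclidean TSP. In: FOCS (2018). arXiv:1807.06933

[4] Arkin, E.M., Hassin, R.: Approximation algorithms for the geometric covering salesman problem. Discrete Applied Mathematics **55**(3), 197–218 (1994)

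[5] Coutinho, W.P., Nascimento, R.Q.d., Pessoa, A.A., Subramanian, A.: A branch-and-bound algorithm for the close-enough traveling salesman problem. INFORMS Journal on Computing **28**(4), 752–765 (2016)

[6] Zhang, W., Sauppe, J., Jacobson, S.: Results for the close-enough traveling salesman problem with a branch-and-bound algorithm. Computational Optimization and Applications **85** (2023)

[7] Araya, D., Angulo, G., Castro, M.: Exact and approximate formulations for the close-enough TSP. Preprint (2026)

[8] Behdani, B., Smith, J.C.: An integer-programming-based approach to the close-enough traveling salesman problem. INFORMS Journal on Computing **26**(3), 415–432 (2014)

[9] Jabal Ameli, A., Mohrin, N., Nederlof, J., Wang, S.: A subexponential-time algorithm for the traveling salesperson problem (2026). arXiv:2612.27184

[10] Dumitrescu, A., Tóth, C.D.: Constant-factor approximation for TSP with disks (2015). arXiv:1506.07903

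[11] Chan, T.-H.H., Jiang, S.H.-C.: Reducing curse of dimensionality: Improved PTAS for TSP (with neighborhoods) in doubling metrics. ACM Transactions on Algorithms **14**(1) (2018)

[12] Stearns, R.E., Hunt III, H.B.: Power indices and easier hard problems. Mathematical Systems Theory **23**, 209–225 (1990)

[13] MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH (2026). arXiv:2611.02650

[14] Marx, D., Pilipczuk, M.: Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. ACM Transactions on Algorithms **18**(2) (2022)

[15] Francke, A., Tóth, C.D.: A census of plane graphs with polyline edges. In: SoCG, pp. 242–250 (2014)

[16] Canny, J., Reif, J.: New lower bound techniques for robot motion planning problems. In: FOCS, pp. 49–60 (1987)

[17] Marx, D., Pilipczuk, M., Pilipczuk, M.: On subexponential parameterized algorithms for Steiner tree and directed subset TSP on planar graphs. In: FOCS (2018). arXiv:1707.02190

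[18] Arkin, E.M., et al.: Not being (super)thin or solid is hard: A study of grid Hamiltonicity. Computational Geometry **42**, 582–605 (2009)

[19] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[20] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

[21] Quintas, L.V., Supnick, F.: On some properties of shortest Hamiltonian circuits. American Mathematical Monthly **72**, 977–980 (1965)

[22] Lipton, R.J., Tarjan, R.E.: A separator theorem for planar graphs. SIAM Journal on Applied Mathematics **36**(2), 177–189 (1979)

[23] Knuth, D.E.: The Art of Computer Programming, Vol. 3, 2nd edn., Section 5.3.4. Addison-Wesley (1998)

## Appendix A Proofs for the algorithms

**Proof of Proposition 1.** A point of $\Gamma$ on a spoke, other than its foot, would be closer to the center than the foot. This proves the first claim.

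Let $z\ne c$ lie on the spoke from a center $c$ to its foot $f$. The closed disk around $z$ through $f$ lies in the closed disk around $c$ through $f$, and it touches the boundary of the latter only at $f$. Hence $f$ is the unique point of $\Gamma$ nearest to $z$.

If the spokes of two different centers share a point $z$, both feet are nearest points to $z$. As $z$ differs from at least one of the centers, the feet coincide. □

**Proof of Proposition 2.** If $m\le9$, take $\mathcal S=\mathcal B$. Assume $m>9$.

*The partition.* By Proposition 1, $\Gamma$ and the spokes form a plane straight-line graph whose vertices are the corners, feet and centers. It is a cycle with trees attached. Spokes with a common foot may overlap, in which case one contains the other. Assign each corner and foot to its block, and each center to the block of its foot. The vertices of each block then induce a tree, and consecutive blocks are joined by an edge.

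Keep the subgraph induced by the blocks of $\mathcal B$, enclose it in a large triangle, and extend it to a triangulation $H$ without further vertices. Deleting the three outer vertices and contracting the trees gives a planar graph on $m$ nodes.

By the separator theorem [22], the nodes of a planar graph on $m$ weighted nodes split into a set of size at most $2\sqrt{2m}$ and two mutually nonadjacent sets, each with at most $2/3$ of the weight. These sets are $\mathcal S,\mathcal A_1,\mathcal A_2$, and (a) and (b) follow.

*Separating the colors.* Color the vertices of $\mathcal A_1$ red and those of $\mathcal A_2$ blue. Let $H_0$ be the subgraph of $H$ induced by the uncolored vertices. No triangle of $H$ contains both colors. Two triangles that share an edge outside $H_0$ share a colored vertex. The triangles in a face of $H_0$ are connected through such edges, so no face of $H_0$ contains both colors.

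*Simplifying the boundary.* Call an edge of $H_0$ a *link* if it belongs neither to the outer triangle nor to the tree of a block. Delete links one at a time as long as no face contains both colors, and let $H_1$ be the result. Every remaining link separates a face with a red vertex from a face with a blue vertex.

The trees alone do not disconnect the interior of the outer triangle. So, if any link remains, every bounded face of $H_1$ borders a link and contains a colored vertex. The family $\mathcal B\setminus\mathcal S$ has at most $w+|\mathcal S|$ runs. Each of them induces a connected subgraph disjoint from $H_1$, and so lies in one face. Thus $H_1$ has at most $w+|\mathcal S|$ bounded faces. After contracting its trees, it has $|\mathcal S|+3$ vertices, and Euler's formula shows that there are $O(w+|\mathcal S|)$ links.

Next, prune each tree to the smallest subtree containing its link endpoints, removing it if there are none. This merges no faces. A pruned tree can end, bend or branch only at a link endpoint, at the foot of a link endpoint, or at a corner of $\Gamma$. Suppressing its other vertices leaves a plane straight-line graph with $O(\ell|\mathcal S|+w)$ vertices.

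Triangulate this graph, and let $R$ be the union of the closed triangles in faces that contain red vertices. Every red vertex is in $R$. Every blue vertex is interior to another face, so it is not in $R$. This proves (c). □

**Proof of Theorem 1.** *Encoding.* Use the tree of Section 4.1. Assign each disk removed at a node to the first edge of $\mathcal S$ that meets it. Listing the disks of each edge in the order of its segment list gives a sequence that $\Gamma$ follows. This sequence is optimal.

We write down the number of edges of $\Gamma$ and then describe the nodes in preorder. On reaching a node $(\mathcal B,X)$, a decoder already knows $\mathcal B$, as a set of edge numbers, and $X$. Suppose $\mathcal B$ has $m\ge1$ edges and $w$ runs, and let $s=|X|$. We record

- the set $\mathcal S$, with $O(\sqrt m\log 2m)$ bits;
- the side of each run of $\mathcal B\setminus\mathcal S$, with at most $w+3\sqrt m$ bits;
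- the segment lists in $X$ of the edges of $\mathcal S$, and the triangle sets in $X$ that define $R$, with $O((\sqrt m+w)\log(s+2))$ bits.

These data determine both children and the ordered list of disks assigned to each edge of $\mathcal S$.

*Length of the encoding.* By Proposition 2(b), every run starts at edge 1 or just after an edge in the separator of an ancestor. Charge its $O(\log(s+2))$ bits to the root or to that ancestor, respectively. A given edge belongs to $O(\log 2m)$ descendants of a node with $m$ edges, and $s$ does not increase down the tree. Each node therefore pays $O(\sqrt m\,\log(2m)\log(s+2))$ bits in total.

Consider the nodes with $(3/2)^j\le m<(3/2)^{j+1}$. None is an ancestor of another, so their families are disjoint and so are their sets $X$. There are at most $t_j=h(2/3)^j$ of them. By concavity of the logarithm, and since $t\log(2+n/t)$ increases with $t$, their values of $\log(s+2)$ sum to at most $t_j\log(2+n/t_j)$. The total number of bits is thus
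$$O\Big(\sum_{j\ge0}h\,(2/3)^{j/2}(j+1)\big(j+\log(2n/h)\big)\Big)=O(h\log(2n/h)).$$
Decoding takes polynomial time. We decode every string of this length and keep the outputs that are visit sequences. Together with the segment lists for the collinear case, they form the required list.

*Exact comparison.* Take $h=n$. For a sequence in the list, renumber the disks in its order and consider
$$P=\sum_i\big(\|p_i-c_i\|^2+s_i^2-r_i^2\big)^2+\sum_i\big(\|p_i-p_{i+1}\|^2-d_i^4\big)^2+\Big(t-\sum_id_i^2\Big)^2.$$
The value (1) is the least $t$ for which $P$ has a real zero $(p,s,d)$.

This is a single polynomial of degree 8 with $4n$ quantified variables. For one polynomial of bounded degree, eliminating one block of $O(n)$ existential quantifiers with one free variable takes time $O^*(2^{O(n)})$ [20, Ch. 14]. The least feasible $t$ is a root of one of the resulting univariate polynomials. Isolating and comparing such roots takes time polynomial in their degrees and bit sizes [20, Ch. 10]. Doing so for all $2^{O(n)}$ sequences gives an optimal one and its value. □

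**Proof of Theorem 2.** If $L>h\log n$, solve (1) with additive error $\epsilon\Delta$ for every sequence of Theorem 1. This takes time $O^*(n^{O(h)}L^{O(1)})$, which is within the claimed bound. Assume now that $L\le h\log n$. Then $\ell\le h$ and $k\le2h/\ell$, and we run the dynamic program of Section 4.2.

*The tree.* Build a decomposition tree with equal weights at even depths. At odd depths, spread the weight equally over the first blocks of the runs. A node at depth $2i$ has at most $k_i=k(2/3)^i$ blocks, so the depth is $O(\log2k)$.

Let $w_i$ be the largest number of runs at depth $2i$. A run of a child starts where a run of its parent starts, or just after a separator block. Therefore
$$w_{i+1}\le\tfrac23\big(w_i+3\sqrt{k_i}\big)+3\sqrt{k_i}.$$
Since $w_0=1$, induction gives $w_i\le40\sqrt{k_i}$.

At depth $j$, both the number of runs and the size of the separator are thus $O(\sqrt k\,\theta^j)$. By Proposition 2(c), the set $X$ of every node belongs to $\mathcal F$. Round each block endpoint to a grid point within distance $\delta$. Every node $(\mathcal B,X)$ then defines a state $(X,E)$, where $E$ lists the rounded endpoints of the runs of $\mathcal B$.

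*Correctness.* A block determines a basic path through its rounded endpoints and the segment lists of its edges. The cost of this path exceeds the length of the block by at most $3\delta$.

We claim that, after $t$ rounds, the state of every node $(\mathcal B,X)$ of height at most $t$ has a solution of cost at most the total length of $\mathcal B$ plus $3\delta|\mathcal B|$. This is clear for leaves. For any other node, take the solutions stored for its children and the basic paths of the blocks in $\mathcal S$. They concatenate along the runs of $\mathcal B$. Their lists contain $X_1$, $X_2$ and every disk removed at the node. The algorithm tries this combination, which proves the claim.

At the root, we obtain a tour of length at most $\mathrm{OPT}+3\delta n\le(1+\epsilon)\mathrm{OPT}$.

*Running time.* Since $\sum_j\theta^j$ converges, $|\mathcal F|=n^{O(\ell\sqrt k)}$. There are $2^{O(L\sqrt k)}$ lists $E$ and $2^{O(L)}n^{O(\ell)}$ basic paths. A combination involves $O(\sqrt k)$ paths, which can be concatenated in $n^{O(\sqrt k)}$ ways. Stored solutions have polynomial size because there are only $O(\log2k)$ rounds. The total time is
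$$O^*\big(2^{O(\sqrt k(\ell\log n+L))}\big)=O^*\big(2^{O(\sqrt{hL\log n})}\big).\qquad\square$$

## Appendix B Proofs for the lower bound

**Proof of Proposition 3.** The pairs of slots are the comparators of the odd-even transposition network, which sorts $k$ items in $k$ steps with $\binom k2$ comparators [23]. On the reversed input, all $\binom k2$ inversions must be removed. Hence every comparator exchanges its items, and every two items meet. In our construction, every two groups therefore share a cell.

In each cell, require every bit of layer $s$ to equal the corresponding copy in layer $s-1$. Also impose, on the copies in layer $s-1$, every original equation that involves only the groups of the cell. An original equation involves at most two groups, so it appears in some cell. The new system is thus equivalent to the original one.

Each original bit occurs in at most three equations, so a cell has $O(\ell)$ equations. On binary vectors, their residuals $y_0,y_1,\dots$ are integers in $[-3,3]$. Replace them by the single equation $\sum_j4^jy_j=0$. If it holds, the first nonzero residual would have to be divisible by 4, so all residuals vanish. □

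**Proof of Proposition 4.** Every choice of strands clearly gives a Hamiltonian cycle. Conversely, a Hamiltonian cycle contains both edges at each vertex of degree 2. Switches of consecutive layers occupy different rows, so every base edge other than a bypass edge has such an endpoint and is used. On each side of a switch, the cycle therefore uses either the bypass edge and no connector, or both connectors.

In the lower hexagon, the path from $(1,0)$ through row $-1$ to $(3,0)$ is forced. Vertex $(2,0)$ cannot use both horizontal edges, since they would close the hexagon. It thus uses exactly one of them and the edge to $(2,1)$. Consequently exactly one lower connector is used. The same holds for the upper hexagon. The two connectors lie on the same side, and they determine the path of Section 5.2 or its mirror image. □

**Proof of Proposition 5.** Fix a cell with $J\le20\ell$ bits. Number its switches $1,\dots,2J$ along the stretch, so that switches $2j-1$ and $2j$ represent one bit. Let $x_i=1$ if this strand takes switch $i$, and $x_i=0$ otherwise. Put
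$$E_0=0,\qquad E_j=x_1+\dots+x_{2j}-j.$$
Then $|E_j-E_{j-1}|\le1$, and all bits are proper exactly when every $E_j$ is zero.

In that case the value of the $j$th bit is $x_{2j-1}$ or $1-x_{2j-1}$, depending only on its side and on the direction of the strand. The equation of the cell therefore takes the form
$$a_0+\sum_{j=1}^Ja_j(1-x_{2j-1})=0$$
with integer coefficients. Let $A=1+\sum_{j=0}^J|a_j|=2^{O(\ell)}$, $Q=q^{12}$ and $W_j=AQ^{4J-3j}$. Define $\omega_f$ to be

- $a_0-\sum_jW_j$ on the first edge of the stretch;
- $a_jQ^{-(j-1)}$ on this strand's bypass edge of switch $2j-1$;
- $W_jQ^{-j}$ on the base edge following this strand's bypass edge of switch $2j$;
- $0$ on all other edges.

The edges in the first three items are distinct, and none enters a pin. If $f$ has position $t_0$ in the stretch of the base cycle, set $\gamma_f=(-q)^{-t_0}\omega_f$. Then $|\gamma_f|\le q^{O(\ell)}$.

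Each switch taken before $f$ increases its position by 12, and so multiplies its contribution to $\Phi$ by $Q$. Hence
$$\Phi=a_0+\sum_{j=1}^Ja_j(1-x_{2j-1})Q^{E_{j-1}}+\sum_{j=1}^JW_j\big(Q^{E_j}-1\big).$$
If all bits are proper, this is the integer residual of the equation, as required.

Otherwise, let $j$ be the first index with $E_j\ne0$, so that $E_j=\pm1$. In the last sum, the earlier terms vanish and term $j$ has absolute value at least $W_j/2$. Since $|E_{j+d}|\le d+1$, the later terms contribute at most $W_j\sum_{d\ge1}Q^{1-2d}\le W_j/8$. The terms with $a_0,\dots,a_J$ contribute at most $AQ^{J-1}\le W_j/8$. Thus $|\Phi|\ge W_j/4\ge1$. □

**Proof of Proposition 6.** In (2), we have $\beta=O(\rho)$ and $\alpha=O_q(\rho^2)$. We take $C_0$ large enough that every $O_q(\rho)$ term below is smaller than $r/10$.

*Expansion of the length.* Let $v_1,\dots,v_\nu$ be any cycle of lattice edges through all vertices of $G$. Put $u_t=v_t-v_{t-1}$, and let $e_t$ be the unused direction at $v_t$. The directions $-u_t$, $u_{t+1}$ and $e_t$ sum to zero, so
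$$e_t=u_t-u_{t+1},\qquad u_t^\top e_t=\tfrac12,\qquad u_t^\top e_{t-1}=-\tfrac12.$$

Consider the closed polygon through the points $v_t+z_t$, where $z_t=a_te_t+b_te_t^\perp$ and $z_t=0$ at pins. Its length $\Lambda$ satisfies
$$\Lambda=\sum_t\|u_t+z_t-z_{t-1}\|\ \ge\ \sum_tu_t^\top(u_t+z_t-z_{t-1})=\nu+\sum_ta_t. \tag{B1}$$
For a unit vector $u$ and a small vector $d$,
$$\|u+d\|=1+u^\top d+\tfrac12(d^\top u^\perp)^2+O(\|d\|^3).$$
If all $a_t=O_q(\rho^2)$ and all $b_t=O_q(\rho)$, then $(z_t-z_{t-1})^\top u_t^\perp=(b_t+b_{t-1})/2+O_q(\rho^2)$. As $\nu\le q$, it follows that
$$\Lambda=\nu+\sum_ta_t+\frac18\sum_t(b_t+b_{t-1})^2+O_q(\rho^3). \tag{B2}$$

At a vertex that is not a pin, let $\alpha_t,\beta_t$ be the parameters of $D_{v_t,e_t}$. The point $v_t+z_t$ lies in this disk exactly when
$$a_t\ge\alpha_t+\frac{(a_t-\alpha_t)^2+(b_t-\beta_t)^2}{2r}. \tag{B3}$$

Now suppose that the cycle lies in $G$ and is oriented like the base cycle. Then (2) applies with $g^-=g_t$ and $g^+=g_{t+1}$, and the definitions give
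$$\frac1{2r}+\frac14=\frac{1+\lambda^2}{8\lambda},\qquad\frac{\beta_t}r=\frac{g_t+\lambda g_{t+1}}{4\lambda},\qquad\alpha_t+\frac{\beta_t^2}{2r}=\frac{g_t^2}{8\lambda}.$$
At pins we have $b_t=g_t=0$. Comparing coefficients with (3) therefore yields
$$\sum_{t:\ v_t\text{ not a pin}}\Big(\alpha_t+\frac{(b_t-\beta_t)^2}{2r}\Big)+\frac18\sum_t(b_t+b_{t-1})^2=\mathcal E(b). \tag{B4}$$

*Part (a).* At each vertex that is not a pin, set
$$a_t=\alpha_t+r-\sqrt{r^2-(b_t-\beta_t)^2}=\alpha_t+\frac{(b_t-\beta_t)^2}{2r}+O_q(\rho^4).$$
The polygon then visits every pin and every disk $D_{v_t,e_t}$. Each remaining disk has its center within $O_q(\rho)$ of an edge of the lattice cycle, and hence within $O_q(\rho)<r$ of the polygon. So the polygon is a tour, and (B2) and (B4) give its length.

*Part (b).* Choose a visit point in each disk, and list these points along the tour. All disks of a vertex lie within distance $3r$ of it. A move between disks of different vertices therefore has length at least $1-6r$, and at least $\sqrt3-6r$ if the vertices are not adjacent in the lattice.

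There are at least $\nu$ such moves, and $6r\nu\le0.03$. An additional move, or a move between nonadjacent vertices, would make the tour longer than $\nu+1/2$. Hence the tour visits the vertices in the order of a lattice cycle $v_1,\dots,v_\nu$.

Shortcut the tour to the pins and the visit points of the disks $D_{v_t,e_t}$. By (B1), $\sum_ta_t\le\rho^2$. Away from the pins, (B3) gives $a_t\ge\alpha_t\ge-O_q(\rho^2)$. It follows that $|a_t|=O_q(\rho^2)$ for every $t$, so no $\alpha_t$ equals $r$.

If the cycle used an edge outside $G$, that edge would have an endpoint that is not a pin, and $\alpha_t=r$ there. Thus the cycle lies in $G$, and we may orient it like the base cycle. Now (B3) gives $b_t=O_q(\rho)$, so (B2) applies. Substituting (B3) and using (B4) gives $\Lambda\ge\nu+\mathcal E(b)-O_q(\rho^3)$. □

**Proof of Theorem 3.** Choose an integer constant $C_1\ge1$ with $|\gamma_f|\le q^{C_1\ell}$. For a larger integer constant $C_2$, put
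$$\eta=q^{-C_2\ell},\qquad\rho=\eta q^{C_1\ell},\qquad\mu=\eta^2q^{-1800\ell}.$$
Then $\mu\le\rho^2$ and $\rho^3/\mu=q^{(3C_1+1800-C_2)\ell}$. We fix $C_2$ so that Proposition 6 applies and its error terms are at most $\mu/4$.

On a stretch, number the vertices $0,\dots,T$. For any numbers $b_0,\dots,b_T$, telescoping gives
$$\sum_{t=1}^T(-q)^t(b_t+\lambda b_{t-1}-g_t)=(-q)^Tb_T-b_0-\eta\Phi. \tag{B5}$$

Suppose that the formula is satisfiable. By Propositions 3–5, some Hamiltonian cycle has $\Phi=0$ in every cell. On each stretch, set $b_0=0$ and $b_t=g_t-\lambda b_{t-1}$. Then $|b_t|\le2\rho$, and (B5) gives $b_T=0$. Set $b_t=0$ outside the stretches, where all labels vanish. This is a displacement with $\mathcal E(b)=0$, so Proposition 6(a) gives $\mathrm{OPT}\le\nu+\mu/4$.

Suppose that the formula is unsatisfiable. Every bit belongs to a cell, so every Hamiltonian cycle of $G$ has a cell with $|\Phi|\ge1$. For any displacement, (B5) and the Cauchy–Schwarz inequality give
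$$\mathcal E(b)\ge\frac q8\cdot\frac{\eta^2}{\sum_{t=1}^Tq^{2t}}\ge\eta^2q^{-2T}\ge\mu.$$
By Proposition 6(b), and since $\rho^2\ge\mu$, we obtain $\mathrm{OPT}\ge\nu+3\mu/4$.

There are $n\le3\nu$ disks. Round every center to a rational point within distance $\mu/(100n)$. Moving each visit point together with its center shows that $\mathrm{OPT}$ changes by at most $\mu/50$. Then (c) holds with $\tau=\nu+0.3\mu$ and $\epsilon=\mu/(10\nu)$. Finally, scale the instance and $\tau$ by $1/r$, which gives (a). Since $q=m^{O(1)}$, (b) holds and all steps take polynomial time. □

**Proof of Corollary 1.** The upper bound follows from Theorem 2 if $\xi\le\zeta$. If $\xi>\zeta$, solve (1) to the required accuracy for every sequence of Theorem 1.

For the lower bound, we may assume $\xi\le\zeta$, since higher accuracy only makes the task harder. We may also assume $\delta<\kappa$. Given a formula with $m$ clauses, where $m$ is large, let
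$$n=\big\lceil(m\log m)^{1/\kappa}\big\rceil,\qquad\ell=\big\lceil Cm^2/n^\zeta\big\rceil,$$
where $C$ is the constant in Theorem 3(a). Since $\zeta\ge\kappa$, we have $n^\zeta\ge m\log m$, so $\ell\le m$.

Theorem 3 gives an instance with at most $n^\zeta$ disks. Adding copies of the depot brings the number of disks to $n$ and keeps $\lceil n^\zeta\rceil$ as a corner bound. As $n^{\xi+\zeta}\ge m^2\log^2m$, we have $\ell\log m=o(n^\xi)$. Thus $2^{-n^\xi}\le\epsilon$, and a tour with this relative error decides the formula.

An algorithm with running time $O^*(2^{O(n^{\kappa-\delta})})$ would therefore solve 3-SAT in time
$$2^{O((m\log m)^{1-\delta/\kappa})}\le2^{O(m^{1-\delta/2})},$$
contradicting SH. The last statement is the case $\xi=\zeta=1$, because (1) turns an optimal sequence into a tour with relative error $2^{-n}$ in polynomial time. □
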